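# Sharp rates of decomposition under independent block sampling for convex programs with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with $m\ge2$ separable blocks and a linear coupling constraint, when at most $p$ blocks work in each round and the working sets are independent and identically distributed. Errors are measured in the worst case over all dimensions. The lower bounds allow arbitrary local computation and messages of subexponential length. Let $R$ bound the distance to an optimal allocation, and let $\rho$ bound the norm of an optimal multiplier.

For $p=1$, the minimax expected exact-penalty error after $N$ rounds is $(1+o(1))\sqrt{m(m-1)}\,\rho R/N$ as $N\to\infty$. For general $p$, the constant lies between $\max\{\sqrt{m(m-1)}/p,\ \sqrt{m-1}/2\}$ and $m/p+\sqrt m$, so it is asymptotic to $m/p$ when $p=o(\sqrt m)$. Half of this lower bound remains valid for every rule of choosing the blocks, adaptive or not. For $p=1$, identity coupling matrices and smooth strongly convex blocks, we also find the optimal mean-square contraction factor in closed form. All upper bounds come from one prediction-correction alternating direction method.

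**Key words.** Separable convex programming; alternating direction method; random block selection; parallel computing; minimax complexity.

**AMS Subject Classification:** 90C25, 90C60, 68Q11.

## 1 Introduction

The subject of this paper is the problem

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^m(A_ix_i-b_i)=0\Big\},\tag{1.1}$$

where $m\ge2$, each $\theta_i:\mathcal R^{n_i}\to\mathcal R\cup\{+\infty\}$ is closed, proper and convex, $A_i\in\mathcal R^{l\times n_i}$ and $b_i\in\mathcal R^l$. Constraints such as $x_i\ge0$ are included in $\theta_i$.

The alternating direction method (ADM) [9] solves (1.1) through subproblems that involve one block each. For $m=2$, Bnouhachem and Hamdi [4] add logarithmic-quadratic proximal (LQP) terms, solve the subproblems simultaneously, and correct the result along a combination of two directions. They obtain an $O(1/N)$ rate for one combination and leave the choice of parameters open. Their work raises two broader questions. What is the best rate that any proximal term and any correction can deliver? How much is gained by solving several subproblems at once?

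With many blocks, these questions have to be asked about randomized methods. For finite sums, which are dual to (1.1), random sampling saves a factor of order $\sqrt m$ in the number of subproblems; see Point-SAGA [7] and the stochastic primal-dual methods of [6, 16]. Lan and Zhou [10] and Woodworth and Srebro [14] proved lower bounds of the corresponding order. For smooth sums, mini-batches of size $p\le\sqrt m$ give a speedup of order $p$ [2]. These results leave constant factors undetermined, and for linear convergence those factors sit in the exponent. Exact minimax values are known for deterministic minimization of a single smooth function [8]. We know of none for randomized decomposition.

We obtain such values when the working sets are independent and identically distributed, with a law chosen by the method. The dimension is unrestricted, and the model is given in Definition 2.1.

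- **One processor.** The optimal constant in the $O(1/N)$ rate is exactly $\sqrt{m(m-1)}$ (Theorems 4.1 and 5.1).
- **Several processors.** The constant is $(1+o(1))m/p$ for $p=o(\sqrt m)$, where $N\to\infty$ first. Parallel efficiency therefore tends to one in this range. For $p\ge\sqrt m$ the constant has order $\sqrt m$.
- **Linear convergence.** Suppose that $p=1$, $A_i=I$, and each $\theta_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu<L$. The optimal mean-square contraction factor is exactly

$$\tau=\frac{\gamma_*}{\gamma_*+\varepsilon},\qquad \varepsilon=\frac{2\sqrt{\mu L}}{\mu+L},\qquad \gamma_*(\gamma_*+\varepsilon)=(m-1)(1+\varepsilon\gamma_*),\quad\gamma_*>0\tag{1.2}$$

(Theorems 4.2 and 5.2).

We also prove lower bounds for arbitrary adaptive orders. They lose a factor of two in the $O(1/N)$ constant, and we close that gap only for $m=2$.

The lower bounds replace the chains used in [3, 10, 14] by a tree indexed by words in the blocks. We hide the tree by the pointer-chasing argument of communication complexity [12, 15], so no span condition is needed. In particular, the bounds cover LQP and all other proximal terms.

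## 2 The proposed method

Write $v_i(x_i)=A_ix_i-b_i$ and $\pi=p/m$. For $a=(a_1,\dots,a_m)$, let $\|a\|^2=\sum_i\|a_i\|^2$. Fix $R,\rho>0$.

**Assumption A.** The subproblems (2.2) below have solutions for all values of their parameters. This holds, for example, if each $A_i$ has full column rank.

**Assumption B.** There is a pair $(x^*,\lambda^*)$ such that, with $v_i^*=v_i(x_i^*)$,
$$A_i^\top\lambda^*\in\partial\theta_i(x_i^*),\qquad \sum_iv_i^*=0,\qquad \|v^*\|\le R,\qquad\|\lambda^*\|\le\rho.$$

Put $G_i(x_i)=\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,v_i(x_i)-v_i^*\rangle\ge0$ and $G=\sum_iG_i$. The exact-penalty error is

$$\begin{aligned}\mathrm{Err}(x)&=\theta(x)-\theta(x^*)+\rho\Big\|\sum_iv_i(x_i)\Big\|\\&=G(x)+\Big\langle\lambda^*,\sum_iv_i(x_i)\Big\rangle+\rho\Big\|\sum_iv_i(x_i)\Big\|\ \ge\ G(x).\end{aligned}\tag{2.1}$$

**Definition 2.1.** A *method with $p$ processors and $N$ rounds* operates as follows.

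- Only block $i$ knows $(\theta_i,A_i,b_i)$. The numbers $m,p,N,l$, the constants of the problem class and a random seed are public.
- All blocks are active in a preliminary round $0$. In each of the rounds $1,\dots,N$, at most $p$ blocks are active. They are chosen from the seed and the earlier messages.
- Each active block broadcasts $B(l)$ bits, computed arbitrarily from its data, the seed and the messages of earlier rounds. We require $\ln B(l)=o(l)$ as $l\to\infty$ with the other parameters fixed.
- At the end, block $i$ computes $\hat x_i$ from its data, the seed and all messages.

The method is *memoryless* if the active sets of rounds $1,\dots,N$ depend only on the seed and are independent and identically distributed.

Let $\mathcal E_N(m,p)$ be the infimum, over memoryless methods, of the supremum of $\mathbb E\,\mathrm{Err}(\hat x)$ over all problems of all dimensions that satisfy Assumptions A and B. Define $\mathcal F_N(m)$ in the same way for $p=1$, the error $\|\hat x-x^*\|^2$, and the subclass described before (1.2). The symbols $\mathcal E_N^{\rm ad}$ and $\mathcal F_N^{\rm ad}$ denote the infima over all methods.

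**Algorithm 2.1.**

**Step 0.** *Initialization.* Choose $\gamma,\alpha,\eta>0$, $s,\zeta\ge0$, a vector $\nu^0$, and an allocation $a^0$ with $\sum_ia_i^0=0$. Set $\lambda^0=0$ and $k=0$.

**Step 1.** *Prediction.* Put $\bar\lambda^k=(\pi\lambda^k+s\nu^k)/(\pi+s)$. Draw a uniform $p$-element set $S_k$, independently of the past. For $i\in S_k$, compute simultaneously

$$\tilde x_i^k\in\arg\min_{x_i}\Big\{\theta_i(x_i)-\langle\bar\lambda^k,v_i(x_i)\rangle+\frac1{2\gamma}\|v_i(x_i)-a_i^k\|^2\Big\},\qquad r_i^k=v_i(\tilde x_i^k)-a_i^k.\tag{2.2}$$

**Step 2.** *Correction.* With $d^k=\sum_{i\in S_k}r_i^k$, set

$$a_i^{k+1}=a_i^k+\alpha\Big(\mathbf 1_{i\in S_k}r_i^k-\frac{d^k}m\Big),\qquad\lambda^{k+1}=\lambda^k-\frac\eta\gamma d^k,\qquad\nu^{k+1}=\bar\lambda^k-\frac\zeta\gamma d^k.\tag{2.3}$$

Increase $k$ and return to Step 1.

The correction preserves $\sum_ia_i^k=0$. For $p=1$ we take

$$\alpha=\frac m{m-1},\qquad\eta=1,\qquad s=\zeta=0.\tag{2.4}$$

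For $p\ge2$ we put $\beta=p/\sqrt m$ and take

$$\alpha=\frac{1+2\beta}{(1+\beta)^2},\qquad\eta=\frac{2+\beta}{2(1+\beta)^2},\qquad s=\frac\beta2,\qquad\zeta=\frac1{\sqrt m(1+\beta)}.\tag{2.5}$$

**Remark 2.1.** Under (2.4), the active block keeps the amount it has just chosen, and the other blocks absorb the difference equally. This is a close relative of Point-SAGA [7] applied to the dual problem. The second multiplier sequence follows Nesterov's acceleration [11] and its mini-batch use in [2].

**Remark 2.2.** We analyze exact messages $r_i^k$; rounding does not change the infima defined above. Indeed, by monotonicity, $v_i(\tilde x_i^k)$ is a nonexpansive function of $a_i^k+\gamma\bar\lambda^k$, and it equals $v_i^*$ at $v_i^*+\gamma\lambda^*$. For fixed $N$, all messages and multipliers in the runs below are therefore bounded uniformly over the problem class. Rounding a message to accuracy $\xi$ takes $O(l\log(l/\xi))$ bits and changes these vectors by $O(\xi)$. By the subgradient inequality, it also changes $G_i(\tilde x_i^k)$ by $O(\xi)$. Our error estimates depend only on these quantities.

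## 3 Basic results

For the analysis, define $\tilde x_i^k$ and $r_i^k$ by (2.2) for every $i$. They do not depend on $S_k$. Introduce

$$H(\nu,a)=\sum_i\sup_{x_i}\Big\{\langle\nu-\lambda^*,v_i(x_i)-v_i^*\rangle-G_i(x_i)-\frac1{2\gamma}\|v_i(x_i)-a_i\|^2\Big\}.$$

This function is convex in $\nu$ and satisfies

$$H(\lambda^*,a)\le0,\qquad H(\nu,a)\ge-\frac1{2\gamma}\|a-v^*\|^2.\tag{3.1}$$

**Lemma 3.1.** *Let $\sum_ia_i=\sum_ia_i'=0$. Let $\tilde x,r$ be given by (2.2) at $(\bar\lambda,a)$, and put $g=\sum_ir_i$. Then, for every $\nu$,*

$$G(\tilde x)\le\langle\bar\lambda-\lambda^*,g\rangle-\gamma^{-1}\langle r,a-v^*\rangle-\gamma^{-1}\|r\|^2,\tag{3.2}$$

$$H(\nu,a)\ge H(\bar\lambda,a)+\langle g,\nu-\bar\lambda\rangle,\tag{3.3}$$

$$H(\nu,a')\le H(\bar\lambda,a)+\langle g,\nu-\bar\lambda\rangle+\gamma^{-1}\langle r,a'-a\rangle+\frac{m\gamma}2\|\nu-\bar\lambda\|^2.\tag{3.4}$$

**Proof.** Put $\tilde v_i=a_i+r_i$. The optimality condition of (2.2) gives
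$$G_i(x_i)\ge G_i(\tilde x_i)+\langle\bar\lambda-\lambda^*-r_i/\gamma,\ v_i(x_i)-\tilde v_i\rangle.$$
Taking $x_i=x_i^*$ and summing gives (3.2).

The same inequality shows that the $i$th expression in the definition of $H(\bar\lambda,a)$ is at most its value at $\tilde x_i$ minus $\|y\|^2/(2\gamma)$, where $y=v_i(x_i)-\tilde v_i$. In particular, $\tilde x_i$ attains the supremum. Using $\tilde x$ as a trial point for $H(\nu,a)$ gives (3.3).

Now put $\Delta\nu=\nu-\bar\lambda$ and $\Delta a=a'-a$. Passing to $(\nu,a')$ adds
$$\langle\Delta\nu,\tilde v_i-v_i^*\rangle+\gamma^{-1}\langle r_i,\Delta a_i\rangle+\langle y,\Delta\nu+\Delta a_i/\gamma\rangle-\|\Delta a_i\|^2/(2\gamma)$$
to the $i$th expression. The last two terms, minus $\|y\|^2/(2\gamma)$, are at most $\frac\gamma2\|\Delta\nu\|^2+\langle\Delta\nu,\Delta a_i\rangle$. Summation gives (3.4). $\square$

The next theorem is the basic descent estimate. We write $\mathbb E_k$ for expectation over $S_k$.

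**Theorem 3.1.** *Put $\pi'=(p-1)/(m-1)$ and $\chi=\frac12(\eta+sm\zeta^2-\alpha/m)$. Suppose that*

$$\alpha(\tfrac12+s)+\chi(1-\pi')\le1,\qquad\chi\pi'\le s\zeta.\tag{3.5}$$

*Under Assumptions A and B, the quantity*
$$\Phi_k=\frac{\|a^k-v^*\|^2}{2\alpha\gamma}+\frac{\gamma\|\lambda^k-\lambda^*\|^2}{2\eta}+sH(\nu^k,a^k)$$
*satisfies $\mathbb E_k\Phi_{k+1}+\pi G(\tilde x^k)\le\Phi_k$.*

**Proof.** We omit the index $k$ and mark the next iterate by a plus sign. Uniform sampling gives
$$\mathbb E_kd=\pi g,\qquad\mathbb E_k\|d\|^2=\pi\big((1-\pi')\|r\|^2+\pi'\|g\|^2\big),$$
and $\mathbb E_k\langle r,a^+-a\rangle=\alpha\pi(\|r\|^2-\|g\|^2/m)\le\alpha\pi\|r\|^2$.

Since $s(\bar\lambda-\nu)=\pi(\lambda-\bar\lambda)$, Lemma 3.1 yields
$$\begin{aligned}\pi G(\tilde x)+s\big(\mathbb E_kH(\nu^+,a^+)-H(\nu,a)\big)\le{}&\pi\langle g,\lambda-\lambda^*\rangle-\frac\pi\gamma\langle r,a-v^*\rangle-\frac\pi\gamma(1-s\alpha)\|r\|^2\\&-\frac{\pi s\zeta}\gamma\|g\|^2+\frac{sm\zeta^2}{2\gamma}\mathbb E_k\|d\|^2.\end{aligned}$$
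By (2.3), the expected increments of the first two terms of $\Phi$ are
$$\frac\pi\gamma\langle r,a-v^*\rangle+\frac\alpha{2\gamma}\Big(\pi\|r\|^2-\frac{\mathbb E_k\|d\|^2}m\Big)\quad\text{and}\quad-\pi\langle g,\lambda-\lambda^*\rangle+\frac\eta{2\gamma}\mathbb E_k\|d\|^2.$$
Adding, we obtain
$$\mathbb E_k\Phi^+-\Phi+\pi G(\tilde x)\le\frac\pi\gamma\Big[\big(\alpha(\tfrac12+s)+\chi(1-\pi')-1\big)\|r\|^2+(\chi\pi'-s\zeta)\|g\|^2\Big]\le0.\qquad\square$$

Both parameter choices satisfy (3.5). For (2.4), $\pi'=0$ and $\alpha/2+\chi=1$. For (2.5), we have $\pi'\le\pi$ and
$$\chi\le\frac1{2(1+\beta)},\qquad\alpha(\tfrac12+s)=\frac{1+2\beta}{2(1+\beta)},\qquad s\zeta=\frac\pi{2(1+\beta)}.$$
Both choices also satisfy $s\alpha\le1$ and $\alpha\le m/(m-1)$.

A plain average of the predictors would carry sampling noise into the constraint. We therefore use weights that depend on the sampled sets; see [1] for a related use of pathwise feasibility identities. For a run of $K$ iterations, set $c^K=0\in\mathcal R^m$ and define backwards
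$$\omega_i^k=\mathbf 1_{i\in S_k}\big(1-\alpha(c_i^{k+1}-\bar c^{k+1})\big),\qquad c^k=c^{k+1}+\omega^k,$$
where $\bar c$ is the mean of the coordinates of $c$. Let $W=\max_ic_i^0$.

**Lemma 3.2.** *Suppose that $\alpha\le m/(m-1)$. Then:*

1. *$0\le\omega_i^k\le m$ and $\sum_i(W-c_i^0)\le m/\alpha$.*
2. *$\mathbb E[\omega_i^kG_i(\tilde x_i^k)]=\pi\,\mathbb EG_i(\tilde x_i^k)$.*
3. *For fixed $\xi>0$, the probability that $W<(1-\xi)\pi K$ is exponentially small in $K$.*
4. *$\sum_{k,i}\omega_i^kv_i(\tilde x_i^k)=\sum_ic_i^0a_i^0-(\gamma/\eta)\lambda^K$.*

**Proof.** We show by backward induction that $\alpha(c_i^k-\bar c^k)\le1$. If this holds at $k+1$, then $\omega^k\ge0$, so the left side does not increase for inactive $i$. For active $i$, it is at most $1-\omega_i^k+\alpha(1-1/m)\omega_i^k\le1$. The centered coordinates sum to zero, and assertion 1 follows.

The variables $\tilde x^k$, $S_k$ and $c^{k+1}$ are independent, and the coordinates of $c^{k+1}$ are exchangeable. This proves assertion 2.

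Given $S_{k+1},\dots,S_{K-1}$, the bounded variable $\sum_i\omega_i^k$ has mean $p$. Since $W\ge\bar c^0$, Azuma's inequality in reverse time proves assertion 3.

Finally, (2.3) gives
$$\sum_i\omega_i^k(a_i^k+r_i^k)+\sum_ic_i^{k+1}a_i^{k+1}=\sum_ic_i^ka_i^k+d^k.$$
Summing over $k$ proves assertion 4. $\square$

A *sweep* consists of one subproblem for every block, with inputs fixed at its start.

**Lemma 3.3.** *Fix $\gamma,\xi>0$. Under Assumptions A and B, a number of sweeps depending only on $m,R,\rho,\gamma,\xi$ produces $x^0$ and $\nu^0$ such that, with $a_i^0=v_i(x_i^0)-\frac1m\sum_jv_j(x_j^0)$,*
$$G(x^0)\le\xi,\qquad\Big\|\sum_iv_i(x_i^0)\Big\|\le\xi,\qquad\|a^0-v^*\|\le R+\xi,\qquad H(\nu^0,a^0)\le\xi.$$

**Proof.** Run $J$ iterations from zero with all blocks active and with $\alpha=1$, $\eta=1/m$, $s=\zeta=0$ and parameter $\gamma_0$. This is the ADM for the exchange problem [5], and (3.5) holds. Put $R_0^2=R^2+m\gamma_0^2\rho^2$. For this auxiliary run, Theorem 3.1 gives
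$$\|a^k-v^*\|^2+m\gamma_0^2\|\lambda^k-\lambda^*\|^2+2\gamma_0\sum_{t<k}G(\tilde x^t)\le R_0^2.$$
Let $x^0$ be the average of the $J$ predictors. Its constraint residual is $-m\gamma_0\lambda^J/J$, so

$$G(x^0)\le\frac{R_0^2}{2\gamma_0J},\qquad\Big\|\sum_iv_i(x_i^0)\Big\|\le\frac{m\gamma_0\rho+\sqrt mR_0}J.\tag{3.6}$$

The centered allocation of $x^0$ is the average of $a^1,\dots,a^J$, and thus lies within $R_0$ of $v^*$. Choosing $\gamma_0$ small and then $J$ large gives the first three assertions.

By (3.3) and (3.4), $H(\cdot,a^0)$ has an $m\gamma$-Lipschitz gradient, which one sweep computes. Take $J$ gradient steps from zero with step size $1/(m\gamma)$. The standard estimate gives $H(\nu^0,a^0)\le H(\lambda^*,a^0)+m\gamma\rho^2/(2J)$, and (3.1) finishes the proof. $\square$

## 4 Convergence of the proposed method

**Theorem 4.1.** *For fixed $m\ge2$ and $1\le p\le m$,*
$$\limsup_{N\to\infty}\frac{N\mathcal E_N(m,p)}{\rho R}\le\begin{cases}\sqrt{m(m-1)},&p=1,\\ m/p+\sqrt m,&p\ge2.\end{cases}$$
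*The methods that give this bound solve at most one subproblem (2.2) per activation.*

**Proof.** Use (2.4) or (2.5) with $\gamma=(R/\rho)\sqrt{\eta/\alpha}$, and fix $\xi\in(0,1)$. Reserve $\lfloor\xi N\rfloor$ uniformly sampled rounds for Lemma 3.3. A sweep is complete when every block has been drawn, so this phase fails with probability exponentially small in $N$. The vectors $x^0,a^0,\nu^0$ it computes do not depend on the sampled sets.

Run Algorithm 2.1 from $(a^0,\nu^0)$ for the remaining $K$ rounds, and put
$$\hat x_i=\frac1W\Big(\sum_{k<K}\omega_i^k\tilde x_i^k+(W-c_i^0)x_i^0\Big).$$
This is a convex combination. Since $\sum_ia_i^0=0$, Lemmas 3.2 and 3.3 give
$$W\sum_iv_i(\hat x_i)=-\frac\gamma\eta\lambda^K+O(\xi).$$
Here and below, the implied constants depend only on $m,p,R,\rho$. By convexity and (2.1),
$$W\,\mathrm{Err}(\hat x)\le\sum_{k,i}\omega_i^kG_i(\tilde x_i^k)+\frac\gamma\eta\big(\rho\|\lambda^K\|-\langle\lambda^*,\lambda^K\rangle\big)+O(\xi).$$
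By Lemma 3.2 and Theorem 3.1, the first term has expectation at most $\Phi_0-\mathbb E\Phi_K$. Moreover, (3.1) and $s\alpha\le1$ give $\Phi_K\ge\gamma\|\lambda^K-\lambda^*\|^2/(2\eta)$. Hence
$$\mathbb E[W\,\mathrm{Err}(\hat x)]\le\frac{R^2}{2\alpha\gamma}+\frac\gamma{2\eta}\mathbb E\big(2\rho\|\lambda^K\|-\|\lambda^K\|^2\big)+O(\xi)\le\frac{\rho R}{\sqrt{\alpha\eta}}+O(\xi).$$

Return $\hat x$ if the first phase succeeded and $W\ge(1-\xi)\pi K$. Otherwise, return the predictor computed in round $0$ from zero inputs. Its error is uniformly bounded by (3.6) with $J=1$, so this event contributes $o(1/N)$. Since $\mathrm{Err}\ge0$, letting $N\to\infty$ and then $\xi\to0$ bounds the limit superior by $1/(\pi\sqrt{\alpha\eta})$.

For (2.4), this equals $\sqrt{m(m-1)}$. For (2.5), we have $\alpha\eta\ge(1+\beta)^{-2}$, so it is at most $(1+\beta)/\pi=m/p+\sqrt m$. $\square$

The linear rate needs neither a starting phase nor averaging.

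**Theorem 4.2.** *Let Assumption B hold, let $A_i=I$, and let each $\theta_i$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Run Algorithm 2.1 with $p=1$, parameters (2.4), $\gamma=\gamma_*/\sqrt{\mu L}$ and $a^0=0$. Then*
$$\mathbb E\Big[\|a^N-v^*\|^2+\frac m{\mu L}\|\lambda^N-\lambda^*\|^2\Big]\le\Big(R^2+\frac{m\rho^2}{\mu L}\Big)\tau^N.$$

**Proof.** After rescaling the objective, assume that $\mu L=1$, so that $\gamma=\gamma_*$. Put $X=a^k-v^*$ and $\Lambda=\lambda^k-\lambda^*$. For the active block $i$, put $V=\tilde x_i^k-x_i^*$ and $U=\nabla\theta_i(\tilde x_i^k)-\lambda^*$. Then (2.2) and (2.3) give
$$V+\gamma U=X_i+\gamma\Lambda,\qquad\lambda^{k+1}-\lambda^*=U,\qquad\|a^{k+1}-v^*\|^2=\|X\|^2+\alpha(\|V\|^2-\|X_i\|^2).$$
By [11, Theorem 2.1.12], $2\langle U,V\rangle\ge\varepsilon(\|U\|^2+\|V\|^2)$. Together with (1.2), this gives
$$\|V+\gamma U\|^2\ge(1+\varepsilon\gamma)\big(\|V\|^2+(m-1)\|U\|^2\big).$$
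Consequently,
$$\|a^{k+1}-v^*\|^2+m\|U\|^2\le\|X\|^2-\alpha\|X_i\|^2+\frac\alpha{1+\varepsilon\gamma}\|X_i+\gamma\Lambda\|^2.$$
Average over $i$. The cross term vanishes because $\sum_iX_i=0$. By (1.2), the remaining expression is $\tau(\|X\|^2+m\|\Lambda\|^2)$. $\square$

## 5 Optimality of the convergence rates

### 5.1 A tree of words

Divide the blocks into $M$ *teams*, of sizes $m_1,\dots,m_M$, in one of two ways:

- (I) $M=m$, with one block in each team;
- (II) $M=2$, with sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.

For a block $i$ in team $j'$, put
$$\delta_i(j)=\begin{cases}-1/m_j,&j'=j,\\ 1/((M-1)m_{j'}),&j'\ne j.\end{cases}$$
Then $\sum_i\delta_i(j)=0$ and $\sum_i\delta_i(j)^2=C^{-2}$. In case (I), $C=\sqrt{(m-1)/m}$. In case (II), $C=\sqrt{m_1m_2/m}\ge\sqrt{m-1}/2$.

Fix a depth $D\ge2$. A *word* is a sequence $w=j_1\cdots j_h$ of teams, with $1\le h=|w|\le D$, in which consecutive letters differ. Its *owner* is $j_h$. Put $f_w=1/(M(M-1)^{h-1})$. This is the probability that a uniform word of length $D$ begins with $w$.

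For $c,\kappa>0$ and $0<q<1$, define vectors indexed by words:

$$u_w=c\,q^{|w|}\sqrt{f_w},\qquad z_{i,w}=\kappa\,u_w\,\delta_i(\text{owner of }w).\tag{5.1}$$

They satisfy $\sum_iz_i=0$, $\|u\|^2=c^2\sum_{h=1}^Dq^{2h}$ and $\|z\|=\kappa\|u\|/C$.

For team $j$, partition the words into *cells* of three kinds:

- the initial cell $\{j\}$;
- the pairs $\{w,wj\}$, where $j$ does not own $w$ and $|w|<D$;
- the terminal cells $\{w\}$, where $j$ does not own $w$ and $|w|=D$.

We now embed this tree in $\mathcal R^l$. Fix a method and put $n=l(B(l)+1)$. A *label* of $w$ is an element of $\{1,\dots,n\}^{|w|}$. There are $e^{o(l)}$ labelled words. By Hoeffding's inequality for random sign vectors, we can fix unit vectors $e(w,\ell)\in\mathcal R^l$, one for each labelled word, whose pairwise inner products are uniformly $o(1)$ as $l\to\infty$.

For each word $w$, give its owner a uniform random table $\varphi_w:\{1,\dots,n\}\to\{1,\dots,n\}$. The tables are independent. A *selection* $\sigma$ of team $j$ labels all words by these rules:

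- the word $j$ has label $\varphi_j(1)$;
- words not owned by $j$ have arbitrary labels;
- if $w$ has label $\ell$, with last symbol $y$, then $wj$ has label $(\ell,\varphi_{wj}(y))$.

The set of selections of a team depends only on its own tables. Exactly one labelling is a selection of every team, and we call it the *true* labelling.

For a vector $y$ indexed by words, put $\Omega_\sigma y=\sum_wy_we(w,\sigma(w))$. For the true labelling, write $\Omega$ and $e_w$. Two selections of one team agree either at all words of a cell or at none. Therefore, uniformly in the selections,

$$\langle\Omega_\sigma y,\Omega_{\sigma'}y'\rangle=\sum_{\text{cells }Q:\ \sigma=\sigma'\text{ on }Q}\langle y_Q,y'_Q\rangle+o(1)\|y\|\|y'\|.\tag{5.2}$$

In the problems below, $A_i=I$, $b_i=0$, and $\theta_i$ depends only on the tables of its team. The solution will be $x_i^*=\Omega z_i$, $\lambda^*=\Omega u$.

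### 5.2 What a method can learn

Put $T(\varnothing)=-1$. Let $T(wj)$ be the first round after $T(w)$ in which a block of team $j$ is active, or $\infty$ if there is none. Call $w$ *closed* if $T(w)=\infty$.

**Lemma 5.1.** *Fix $m,N,D$ and $\xi>0$. With probability $1-o(1)$ as $l\to\infty$,*
$$|\langle e_w,\hat x_i\rangle|\le\xi\|\hat x_i\|$$
*for every closed word $w$ and every block $i$ outside the team that owns $w$.*

**Proof.** Fix the seed; all estimates will be uniform in it. It suffices to consider one word $w=j_1\cdots j_h$ and one block $i$.

Let $T_t$, $\varphi_t$ and $y_t$ be the time, the table and the last true symbol of the prefix of length $t$. Thus $y_0=1$ and $y_t=\varphi_t(y_{t-1})$. Let $Z_t$ consist of $y_1,\dots,y_{t-1}$ and all messages sent before round $T_t$.

Active sets are determined by earlier messages. Prescribing $Z_t$ therefore imposes a separate condition on the tables of each team, and the teams remain independent given $Z_t$. Let $\Delta_t$ be the expected total variation distance between the law of $y_t$ given $Z_t$ and the uniform law. Then $\Delta_1=0$.

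For $t\ge2$, let $Y$ consist of $Z_{t-1}$ and the messages, if any, of team $j_t$ in round $T_{t-1}$. Since $j_t\ne j_{t-1}$, the law of $y_{t-1}$ given $Y$ equals its law given $Z_{t-1}$. Team $j_t$ is silent strictly between $T_{t-1}$ and $T_t$. Hence $Z_t$ places the same condition on its tables as $Y$ does.

Let $\Delta(Y,y)\in[0,1]$ be the distance from the uniform law of the law of $\varphi_t(y)$ given $Y$. The preceding observations give
$$\Delta_t=\mathbb E\Delta(Y,y_{t-1})\le\Delta_{t-1}+\frac1n\sum_{y=1}^n\mathbb E\Delta(Y,y).$$
The entries of $\varphi_t$ are independent. The sum of their mutual informations with $Y$ is thus at most the entropy of $Y$, which is at most $m(N+1)B(l)+D\ln n$. By Pinsker's inequality and concavity,
$$\Delta_t\le\Delta_{t-1}+\sqrt{\frac{m(N+1)B(l)+D\ln n}{2n}}.$$
It follows that $\Delta_h=o(1)$.

The variable $Z_h$ determines whether $w$ is closed, and in that case it contains all messages. Then $\hat x_i$ and $y_h$ are independent given $Z_h$, because they are computed by different teams. The Gram matrix of the $n$ possible vectors $e_w$ has norm $1+o(n)$. For any fixed $\hat x_i$, only a fraction $o(1)/\xi^2$ of them can violate the asserted inequality. $\square$

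Let $P_D=\sum_{|w|=D,\ w\text{ closed}}f_w$.

**Lemma 5.2.** *Consider case (I), and fix $\xi>0$. As $N\to\infty$:*

1. *If $D=\lceil(1+\xi)pN/m\rceil$, then $\mathbb EP_D\to1$ uniformly over memoryless methods.*
2. *If $D=\lceil2(1+\xi)pN/m\rceil$, then $P_D\to1$ uniformly over all sequences of active sets.*

**Proof.** Extend the sequence of active sets indefinitely, with the same law in assertion 1. Take an independent uniform word of length $D$. We must show that the sum of its $D-1$ waiting times exceeds $N$ with probability tending to one.

For assertion 1, let $\pi_j$ be the probability that block $j$ is active, so that $\sum_j\pi_j\le p$. Given the word, the waiting times are independent and geometric, with the parameters $\pi_j$ of its letters. Replace $\pi_j$ by $\max\{\pi_j,p/m^2\}$. This stochastically decreases the waiting times and bounds their variances.

After the replacement, $\frac1m\sum_j\pi_j^{-1}\ge m/p$. This follows from the harmonic mean inequality if no parameter was changed, and from a single changed term otherwise. The letter frequencies tend in probability to $1/m$, so Chebyshev's inequality proves assertion 1.

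For assertion 2, fix the active sets. Given the earlier letters, the next letter is uniform on $m-1$ blocks. Its waiting time is at most $t$ with probability at most $pt/(m-1)$. The waiting times therefore dominate independent bounded variables with mean
$$\sum_{t\ge0}\Big(1-\frac{pt}{m-1}\Big)_+\ge\frac12+\frac{m-1}{2p}\ge\frac m{2p}.$$
The law of large numbers completes the proof. $\square$

### 5.3 The lower bounds

**Theorem 5.1.** *For fixed $m\ge2$ and $1\le p\le m$,*
$$\liminf_{N\to\infty}\frac{N\mathcal E_N(m,p)}{\rho R}\ge\max\Big\{\frac{\sqrt{m(m-1)}}p,\frac{\sqrt{m-1}}2\Big\},$$
$$\liminf_{N\to\infty}\frac{N\mathcal E_N^{\rm ad}(m,p)}{\rho R}\ge\max\Big\{\frac{\sqrt{m(m-1)}}{2p},\frac{\sqrt{m-1}}2\Big\}.$$
*In particular, $N\mathcal E_N(m,1)\to\sqrt{m(m-1)}\,\rho R$.*

**Proof.** Use either partition. Take $D\ge\max\{2,C\}$, $c=\rho/\sqrt D$ and $\kappa=CR/\rho$, so that $\|u\|<\rho$ and $\|z\|<R$.

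Let block $i$ belong to team $j$. On a terminal cell $Q=\{w\}$,
$$\langle u_Q,z_{i,Q}\rangle=\frac{\kappa u_w^2}{(M-1)m_j}>0.$$
On a pair $\{w,wj\}$, the inner product is the same expression multiplied by $1-q^2$, and is also positive.

For a set $\mathcal A$ of terminal words of team $j$, let $u_{\mathcal A}$ equal $u$ on $\mathcal A$ and zero elsewhere. Fix $\xi>0$ and define
$$\theta_i(x)=\max_{\sigma,\mathcal A}\Big\{\langle\Omega_\sigma(u-u_{\mathcal A}),\,x-\Omega_\sigma z_i\rangle-\xi\mathbf 1_{\mathcal A\ne\varnothing}\Big\}+\rho(\|x\|-2R)_+,$$
where $\sigma$ runs over the selections of team $j$.

Evaluate the affine pieces at $x=\Omega z_i$. By (5.2), the inner product equals
$$-\sum_Q\langle u_Q,z_{i,Q}\rangle+o(1),$$
summed over the cells outside $\mathcal A$ on which $\sigma$ is not true. The initial cell is never among them. For large $l$, every piece is therefore negative, except the piece with true $\sigma$ and empty $\mathcal A$, which is zero.

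Thus $\theta_i(\Omega z_i)=0$ and $\Omega u\in\partial\theta_i(\Omega z_i)$. Assumptions A and B hold for large $l$. Using the pieces with true $\sigma$, we obtain, for every $\mathcal A$,
$$G_i(x)\ge\rho(\|x\|-2R)_+,\qquad G_i(x)\ge\langle\Omega u_{\mathcal A},\Omega z_i-x\rangle-\xi.$$

If some $\|\hat x_i\|>3R$, then $\mathrm{Err}(\hat x)\ge\rho R\ge C\rho R/D$. Otherwise, let $\mathcal A$ be the set of closed terminal words of each team. On the event of Lemma 5.1,
$$\mathrm{Err}(\hat x)\ge\sum_{|w|=D,\ w\text{ closed}}\kappa u_w^2-O(\xi)-o(1)=\frac{q^{2D}C\rho R}DP_D-O(\xi)-o(1),$$
where the constant in $O(\xi)$ does not depend on $l$.

Take expectations, and let $l\to\infty$, $\xi\to0$ and $q\to1$ in this order. The worst-case error is at least $(C\rho R/D)\liminf_l\mathbb EP_D$.

In case (I), the two parts of Lemma 5.2 give the first entries of the two maxima. In case (II), take $D=N+2$. Then $P_D=1$, which gives the second entries. The last assertion follows from Theorem 4.1. $\square$

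**Remark 5.1.** Writing each $x_i$ as a difference of two nonnegative vectors puts these problems into the sign-constrained form considered in [4].

For the linear rate we use the interpolation theorem of Taylor, Hendrickx and Glineur [13, Theorem 4]. Normalize $\mu L=1$ and put
$$\psi(x,g)=\langle x,g\rangle-\frac\varepsilon2(\|x\|^2+\|g\|^2).$$
For zero function values, their theorem reads as follows. Given finitely many pairs $(x_\sigma,g_\sigma)$, there is a $\mu$-strongly convex function $\vartheta$ with $L$-Lipschitz gradient, $\vartheta(x_\sigma)=0$ and $\nabla\vartheta(x_\sigma)=g_\sigma$ if and only if

$$(L+\mu)\,\psi(x_\sigma-x_{\sigma'},g_\sigma-g_{\sigma'})\ge(L-\mu)\langle g_\sigma+g_{\sigma'},x_\sigma-x_{\sigma'}\rangle\quad\text{for all }\sigma,\sigma'.\tag{5.3}$$

**Theorem 5.2.** *Let $m\ge2$ and $0<\mu<L$. There is $c_0>0$, depending only on $m,\mu,L,R,\rho$, such that*
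$$c_0\tau^N\le\mathcal F_N(m)\le\Big(R^2+\frac{m\rho^2}{\mu L}\Big)\tau^N\qquad\text{for all }N.$$
*For arbitrary orders,*
$$\liminf_{N\to\infty}\mathcal F_N^{\rm ad}(m)^{1/N}\ge\big(1-m(1-\tau)\big)^{2/m}.$$

**Proof.** The upper bound is Theorem 4.2 with output $\hat x_i=b_i+a_i^N$. For the lower bounds, normalize $\mu L=1$, write $\gamma=\gamma_*$, and put
$$q_*^2=1-m(1-\tau)=\frac{\gamma-(m-1)\varepsilon}{\gamma+\varepsilon}.$$
This number lies in $(0,1)$. Indeed, $\gamma$ is the positive root of $t^2-(m-2)\varepsilon t-(m-1)$, and this polynomial is negative at $t=(m-1)\varepsilon$.

Use case (I) with $D=N+2$, $\kappa=\gamma$ and $0<q<q_*$. Choose $c>0$, independently of $N$ and $q$, so that $\|u\|<\rho$ and $\|z\|<R$.

Put $\Gamma=-\psi(-\gamma,1)=\gamma+\frac\varepsilon2(1+\gamma^2)$. Equation (1.2) gives $2\Gamma=(\gamma+\varepsilon)(1+\gamma^2/(m-1))$, and hence
$$\psi\Big(\frac\gamma{m-1},1\Big)=\Gamma-\frac{m\varepsilon}2\Big(1+\frac{\gamma^2}{m-1}\Big)=\frac{(m-1)\,q_*^2\Gamma}{m-1}\quad\text{when }m=2.$$
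For every $m\ge2$, the same calculation reads
$$(m-1)\,\psi\Big(\frac\gamma{m-1},1\Big)=\Gamma-\frac{m\varepsilon}2\Big(1+\frac{\gamma^2}{m-1}\Big)=q_*^2\Gamma.$$
Therefore $\psi(z_{i,Q},u_Q)$ equals $u_w^2\Gamma q_*^2/(m-1)$ on a terminal cell and $u_w^2\Gamma(q_*^2-q^2)/(m-1)$ on a pair. Both values are positive.

Consider the pairs $(\Omega_\sigma z_i,\Omega_\sigma u)$, where $\sigma$ runs over the selections of block $i$. For $\sigma\ne\sigma'$, (5.2) shows that the right side of (5.3) is $o(1)$. The left side is
$$2(L+\mu)\sum_{Q:\ \sigma\ne\sigma'\text{ on }Q}\psi(z_{i,Q},u_Q)+o(1).$$
Thus (5.3) holds for large $l$. Let $\theta_i$ be an interpolating function, chosen from the tables of block $i$. Then $(\Omega z_i)_i$ is the solution and $\Omega u$ is its multiplier.

If some $\|\hat x_i\|>3R$, the squared error is at least $R^2$, which exceeds the bound below. Otherwise, let $z_i'$ be the part of $z_i$ on closed words not owned by $i$. On the event of Lemma 5.1,
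$$\langle x_i^*-\hat x_i,\Omega z_i'\rangle\ge\|z_i'\|^2-O(\xi)-o(1).$$
The Cauchy–Schwarz inequality now gives

$$\|\hat x-x^*\|^2\ge\frac{\gamma^2}{m-1}\sum_{w\text{ closed}}u_w^2-O(\xi)-o(1)\ge\frac{\gamma^2c^2}{m-1}\,\mathbb E_{\rm word}\,q^{2(h+1)}-O(\xi)-o(1).\tag{5.4}$$

Here $h\le N+1$ is the number of prefixes of a uniform word of length $D$ that are not closed.

Suppose that the method is memoryless, with activation probabilities $\pi_j$, so that $\sum_j\pi_j\le1$. After round $0$, one letter has been passed and the awaited letter is uniform. Put
$$\Pi=\operatorname{diag}(\pi_j),\qquad\mathcal K=\frac{\mathbf 1\mathbf 1^\top-I}{m-1},\qquad\mathcal P=I-\Pi(I-q^2\mathcal K).$$
Following the awaited letter through the rounds gives $\mathbb Eq^{2(h-1)}=\mathbf 1^\top\mathcal P^N\mathbf 1/m$.

If all $\pi_j$ are positive, the Rayleigh quotient at $\mathbf 1$ bounds the smallest eigenvalue of $\Pi(I-q^2\mathcal K)$ by
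$$\frac{m(1-q^2)}{\sum_j\pi_j^{-1}}\le\frac{1-q^2}m.$$
If some $\pi_j$ vanishes, zero is an eigenvalue. Since $\mathcal P$ is entrywise nonnegative, the sum of the entries of $\mathcal P^N$ is at least its spectral radius. In either case,
$$\mathbb Eq^{2(h-1)}\ge\frac1m\Big(1-\frac{1-q^2}m\Big)^N.$$
Letting $l\to\infty$, $\xi\to0$ and $q\to q_*$ in (5.4) proves $\mathcal F_N(m)\ge c_0\tau^N$.

For an arbitrary order, Lemma 5.2 shows that, for each $\xi'>0$, we have $h\le2(1+\xi')N/m$ with probability tending to one over the word. Substituting this in (5.4), taking the same limits and then taking $N$th roots proves the last assertion. $\square$

**Remark 5.2.** The factor two in Theorem 5.1 cannot be reduced uniformly in $m$. Under (2.4), drawing the same block twice in succession gives $r_i^k=0$ the second time, so that round can be omitted. This saves a fraction $1/m$ of the rounds asymptotically. For $m=2$ it gives the alternating order and the constant $1/\sqrt2$, which equals the lower bound for arbitrary orders. Case (II) gives the same lower bound with two processors. Thus, for two blocks as in [4], simultaneous solution of the subproblems does not improve the leading worst-case term.

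## 6 Conclusions

For independent and identically distributed block sampling on one processor, we have found the exact asymptotic constant in the $O(1/N)$ rate. For smooth strongly convex blocks with identity coupling matrices, we have also found the exact linear factor. With $p=o(\sqrt m)$ processors, the optimal $O(1/N)$ constant improves by a factor $(1+o(1))p$. Beyond $\sqrt m$ processors, only a bounded further gain is possible. No proximal term or correction step can beat these lower bounds in the dimension-free model of Definition 2.1.

Two constants remain undetermined: the optimal one for general $p$, in particular when $p$ is comparable to $\sqrt m$, and the optimal one over all adaptive orders when $m\ge3$.
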